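\documentclass{article}

\usepackage{amsmath,amssymb,amsthm,xspace,url}

\newcommand{\DCLPC}{\textsf{DCL-PC}\xspace}
\newcommand{\DLPA}{\textsf{DL-PA}\xspace}
\newcommand{\PDL}{\textsf{PDL}\xspace}
\newcommand{\Agt}{\mathbb{A}}
\newcommand{\sem}[1]{\|#1\|}
\newcommand{\ldia}[1]{\langle #1\rangle}
\newcommand{\transfer}[3]{#1\leadsto_{#2}#3}
\newcommand{\ev}{\mathit{EVAL}}

\newtheorem{proposition}{Proposition}
\newtheorem{corollary}{Corollary}
\newtheorem{lemma}{Lemma}
\newtheorem{claim}{Claim}

\title{\DLPA and \DCLPC: a short proof that model checking and
satisfiability are in PSPACE}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}

\maketitle

\begin{abstract}
We give a short, self-contained proof of a theorem of Balbiani, Herzig,
Schwarzentruber and Troquard: model checking and satisfiability are in
PSPACE for Dynamic Logic of Propositional Assignments (\DLPA) and for
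Coalition Logic of Propositional Control and Delegation (\DCLPC).
When states are written on $k$ bits, we replace each Kleene star by $k$
copies of the operator ``at most twice''. After this substitution, the truth
definition is itself a deterministic polynomial-space algorithm.

\medskip\noindent
\textbf{Keywords:} Dynamic logic. Propositional assignments. Propositional
control. Kleene star. PSPACE.
\end{abstract}

\section{Introduction}

Balbiani \emph{et al.}~\cite{BHST14} settle the complexity of two variants of
Propositional Dynamic Logic (\PDL). In \DLPA~\cite{HLMT11,BHT13}, atomic
programs change the truth value of a variable. In \DCLPC~\cite{HWW10}, they
change the agent who controls a variable. For both logics, model checking and
satisfiability are in PSPACE. Later work, such as~\cite{BHT21}, obtains
upper bounds by reduction to this result.

The difficulty is that Kleene stars and negations can be nested in one another
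to any depth. As documented in~\cite{BHST14}, the result was preceded by two
faulty proofs of PSPACE membership and by a faulty proof of EXPTIME-hardness.
The argument that replaced them takes several pages of code and case analysis.
This note proves the same theorem, for the full languages, in three steps:
\begin{itemize}
\item On at most $2^k$ states, the star equals $k$ nested applications of
``at most twice''.
\item Once stars are rewritten in this way, every truth clause quantifies over
at most one state and refers only to immediate subexpressions.
\item Evaluating these clauses therefore takes a few states of memory per level
of the syntax tree.
\end{itemize}
The first step is the doubling idea of Savitch~\cite{Savitch70}, on which
\cite{BHST14} relies as well. Our contribution is to carry it out on the
formula, before the algorithm starts. The algorithm then has no iteration to
handle, and its correctness and recursion depth can be read off the syntax.
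The proof of the upper bounds covers the four problems together and
uses no external theorem.

\section{Two dynamic logics}

\subsection{Dynamic logic of propositional assignments \DLPA}
\label{sec:dlpa}

\paragraph{Syntax}
Fix a countable set $PV$ of propositional variables. Programs and formulas,
jointly called \emph{expressions}, are given by
\[
\alpha ::= a \mid (\alpha;\alpha) \mid (\alpha\cup\alpha) \mid
\alpha^\star \mid \phi?
\qquad\qquad
\phi ::= p \mid \bot \mid [\alpha]\phi
\]
where $p\in PV$ and $a$ is an atomic program. The atomic programs of \DLPA are
$+p$ and $-p$. We put $\neg\phi=[\phi?]\bot$,
$\phi\vee\psi=[(\neg\phi)?]\psi$ and $\ldia{\alpha}\phi=\neg[\alpha]\neg\phi$.
These abbreviations use each argument once, so expanding them multiplies the
length by at most a constant.

\paragraph{Semantics}
A formula denotes a set of states and a program denotes a relation between
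states. The states of \DLPA are the valuations $V\subseteq PV$. The set
$\sem{p}$ consists of the valuations that contain $p$. The program $+p$ leads
from $V$ to $V\cup\{p\}$, and $-p$ leads from $V$ to $V\setminus\{p\}$. Writing
composition of relations as a product, with $R^0=I$ the identity, we set
\begin{align*}
\sem{\alpha;\beta} &= \sem{\alpha}\,\sem{\beta}, &
\sem{\phi?} &= \{(x,x) : x\in\sem{\phi}\},\\
\sem{\alpha\cup\beta} &= \sem{\alpha}\cup\sem{\beta}, &
\sem{\bot} &= \emptyset,\\
\sem{\alpha^\star} &= \textstyle\bigcup_{j\ge0}\sem{\alpha}^j, &
\sem{[\alpha]\phi} &= \{x : z\in\sem{\phi}\text{ whenever }(x,z)\in\sem{\alpha}\}.
\end{align*}

\subsection{Coalition logic of propositional control and delegation \DCLPC}

Let $\Agt$ be a finite non-empty set of agents, either fixed or listed in the
input. A state of \DCLPC is a pair $(V,\xi)$, where $V$ is a valuation and
$\xi:PV\to\Agt$ gives the controller of each variable. It satisfies $p$ when
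$p\in V$. Formulas are built with the Boolean connectives, the modalities
$\ldia{\alpha}$, and a modality $\Diamond_C$ for each $C\subseteq\Agt$.
Programs are built by the four operators above from atomic programs
$\transfer{i}{p}{j}$, where $i,j\in\Agt$.
\begin{itemize}
\item The program $\transfer{i}{p}{j}$ can be executed only if $\xi(p)=i$. Its
sole effect is to set $\xi(p)$ to $j$.
\item The formula $\Diamond_C\phi$ means $\ldia{c_C}\phi$, where $c_C$ leads
from $(V,\xi)$ to every $(U,\xi)$ such that $U$ and $V$ agree on the variables
$p$ with $\xi(p)\notin C$.
\end{itemize}

\subsection{Connection}

We count the $c_C$ as atomic programs. The two logics then share the grammar
and the truth clauses of Section~\ref{sec:dlpa}, and differ only in their
states and atomic programs. For each logic we consider two problems:
\begin{itemize}
\item Model checking
\begin{description}
\item[input:] a formula $\phi$ and a state $s$, given by a finite table that
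covers the variables of $\phi$,
\item[output:] whether $s\in\sem{\phi}$.
\end{description}
\item Satisfiability
\begin{description}
\item[input:] a formula $\phi$,
\item[output:] whether $\sem{\phi}\ne\emptyset$.
\end{description}
\end{itemize}

As usual, only the variables of $\phi$ matter. For $P\subseteq PV$, the logic
\emph{over $P$} is obtained by taking $P$ in place of $PV$. We write $s|_P$ for
the restriction of the state $s$ to $P$.

\begin{lemma}\label{lem:restrict}
If $P$ contains the variables of $\phi$, then $s$ satisfies $\phi$ iff $s|_P$
satisfies $\phi$ in the logic over $P$.
\end{lemma}

\begin{proof}
We use induction on expressions with variables in $P$. The statement for a
program $\alpha$ is that restriction maps the $\alpha$-successors of any $s$
onto the $\alpha$-successors of $s|_P$. It holds for atomic programs, which act
on each variable separately. It is preserved by products and arbitrary unions,
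hence by star, and for $\psi?$ it follows from the statement for $\psi$. The
cases $p$ and $\bot$ are immediate, and the statements for $\alpha$ and $\psi$
give the one for $[\alpha]\psi$.
\end{proof}

\section{On the proof of~\cite[Prop.~1]{BHST14} and related arguments}

The closest earlier proof is that of~\cite[Section~5]{BHST14}. To evaluate
$\alpha^\star$, it tries every exponent $d<2^k$ and evaluates $\alpha^d$ by a
separate function, which distinguishes whether $d$ is zero, odd or even. The
recursion thus runs on numbers as well as on syntax. Its three functions are
verified by a well-founded induction on triples (program, formula, exponent),
and their recursion depth is bounded by a second induction. Satisfiability
then uses Savitch's theorem, and \DCLPC uses the translation
of~\cite[Section~VIII]{BHT13}. Below there is no exponent, and hence no
function for powers, no parity cases and no ordering other than that of
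subexpressions. Neither of the two imported theorems is needed. We claim a
simpler proof, not a better space bound.

Other routes to polynomial space exist. For epistemic models described by
\DLPA-style programs, Charrier and Schwarzentruber~\cite{CS17} give an
alternating algorithm and invoke the equality of alternating polynomial time
and PSPACE~\cite{CKS81}. Saffidine and Herzig~\cite{SH21} have announced that
\DLPA is no more succinct than quantified Boolean formulas. We need neither a
simulation of alternation nor an encoding into such formulas.

Our ingredients are classical. Recursive evaluation of a truth definition is
the standard method for logics without iteration; see~\cite{BGGW25} for a
recent instance. Repeated squaring is the standard way to compute a transitive
closure in small depth~\cite{Savitch70,Immerman99}, and Meyer and
Stockmeyer~\cite{MS72} used squaring as an operator on regular expressions.
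Stars are also eliminated in~\cite{BHT13}, but within \DLPA itself, and the
resulting formulas are far too long for our purpose
(see~\cite[Section~2.3]{LH14}). Our substitution never copies a subexpression.

\section{A deterministic procedure for model checking and satisfiability}

\begin{proposition}\label{prop:main}
For both \DLPA and \DCLPC, model checking and satisfiability are in PSPACE.
\end{proposition}

This is Proposition~1 together with Corollary~1 of~\cite{BHST14}. It follows
from Claims~\ref{claim:correct} and~\ref{claim:space} below.

Let $\phi$ be the input formula, with abbreviations expanded, and let $n$ be
the size of the input. Let $P$ be the set of variables of $\phi$ and $W$ the
set of states over $P$. Every member of $W$ is the restriction of a state over
$PV$, so by Lemma~\ref{lem:restrict} we may solve both problems over $P$.
A state takes one bit per variable in \DLPA, and a further
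$\lceil\log_2|\Agt|\rceil$ bits per variable in \DCLPC. We can therefore take
$W\subseteq\{0,1\}^k$, with $k\ge1$ polynomially bounded in $n$.

\subsection{Iterating at most twice}

For a relation $R$ on $W$, put
\[
R^\circ = I\cup R\cup RR.
\]
We add the corresponding postfix operator to the language of programs:
$\sem{\alpha^\circ}=\sem{\alpha}^\circ$.

\begin{lemma}\label{lem:twice}
Applying $\circ$ to $R$ $k$ times in succession yields $\bigcup_{j\ge0}R^j$.
\end{lemma}

\begin{proof}
A path has at most $2m$ steps iff it is the concatenation of two paths of at
most $m$ steps. So $t\ge1$ applications of $\circ$ yield the pairs joined by an
$R$-path of at most $2^t$ steps. A shortest path repeats no state, and so has
fewer than $2^k$ steps.
\end{proof}

\subsection{Description of the algorithm}

First replace every symbol $\star$ in $\phi$ by $k$ consecutive symbols
$\circ$, and call the result $\widehat\phi$. For model checking, return
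$\ev(\widehat\phi,s|_P)$. For satisfiability, return
$\bigvee_{z}\ev(\widehat\phi,z)$. Here $\ev$ is the truth definition, read as a
recursive Boolean function:
\begin{align*}
\ev(p,x) &= \bigl(x\in\sem{p}\bigr)\\
\ev(\bot,x) &= \mathit{false}\\
\ev([\alpha]\psi,x) &= \textstyle\bigwedge_{z}\bigl(\neg\ev(\alpha,x,z)\vee\ev(\psi,z)\bigr)\\[1ex]
\ev(a,x,y) &= \bigl((x,y)\in\sem{a}\bigr)\\
\ev(\psi?,x,y) &= (x=y)\wedge\ev(\psi,x)\\
\ev((\alpha\cup\beta),x,y) &= \ev(\alpha,x,y)\vee\ev(\beta,x,y)\\
\ev((\alpha;\beta),x,y) &= \textstyle\bigvee_{z}\bigl(\ev(\alpha,x,z)\wedge\ev(\beta,z,y)\bigr)\\
\ev(\alpha^\circ,x,y) &= (x=y)\vee\ev(\alpha,x,y)\\
&\qquad\vee\textstyle\bigvee_{z}\bigl(\ev(\alpha,x,z)\wedge\ev(\alpha,z,y)\bigr).
\end{align*}
Each $\bigwedge_z$ or $\bigvee_z$ is a loop through the $k$-bit strings that
skips those outside $W$. It keeps only the current $z$ and the Boolean value
accumulated so far. Recursive calls are made one after the other and reuse the
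same space.

\subsection{Soundness and completeness}

\begin{claim}\label{claim:correct}
The algorithm halts with the correct answer.
\end{claim}

\begin{proof}
By Lemma~\ref{lem:twice}, each replacement of a star preserves the value of the
program concerned. Hence $\sem{\widehat\phi}=\sem{\phi}$. Each equation for
$\ev$ is the truth clause of its operator and calls $\ev$ only on immediate
subexpressions. By structural induction, $\ev(\widehat\phi,x)$ halts, and it
returns true iff $x\in\sem{\widehat\phi}$.
\end{proof}

\subsection{Complexity}

\begin{claim}\label{claim:space}
The algorithm runs in deterministic space $O(kn(k+\log n))$.
\end{claim}

\begin{proof}
The formula $\widehat\phi$ has length at most $kn$. Every call descends in its
syntax tree, so at most $kn$ calls are active at any time. Each of them stores
a position in $\widehat\phi$, at most three states $x,y,z$, and a constant
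number of further bits, which makes $O(k+\log n)$ bits. The remaining
operations are to locate subexpressions, to step through $W$, and to compare
states variable by variable in the tests $x=y$, $x\in\sem{p}$ and
$(x,y)\in\sem{a}$. They fit in one shared work area of size $O(kn)$. The outer
loop for satisfiability stores one more state.
\end{proof}

Proposition~\ref{prop:main} is proved. For \DLPA we have $k\le n$, so the
space used is $O(n^3)$.

\medskip

The matching lower bounds are known~\cite{HLMT11,HWW10}. We include
a reduction for the reader's convenience.

\begin{corollary}
Model checking and satisfiability are PSPACE-complete for \DLPA, and for \DCLPC
with at least two agents.
\end{corollary}

\begin{proof}
Deciding the truth of a closed quantified Boolean formula is
PSPACE-hard~\cite{SM73}. Let $F$ be such a formula, with $\forall$ written as
$\neg\exists\neg$, and work over its variables $p_1,\dots,p_m$.

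For \DLPA, replace each $\exists p$ by $\ldia{{+p}\cup{-p}}$. The result holds
in every state if $F$ is true, and in none otherwise.

For \DCLPC, take agents $i\ne j$ and replace each $\exists p$ by
$\ldia{\transfer{i}{p}{j}}\Diamond_{\{j\}}\ldia{\transfer{j}{p}{i}}$. From a
state where $i$ controls all the variables, these three steps give $p$ an
arbitrary value and have no other net effect. So the result holds in such a
state iff $F$ is true. For satisfiability, prefix it with
$\ldia{\transfer{i}{p_1}{i}}\cdots\ldia{\transfer{i}{p_m}{i}}$, which tests
that $i$ controls all the variables.
\end{proof}

\section{Conclusion}

We have derived the PSPACE upper bounds of~\cite{BHST14} from one substitution
followed by the truth definition. Negation needs no special care, because every
call is deterministic and halts. Nested stars need none either: each star adds
$k$ levels to the syntax tree, whatever it contains.

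\begin{thebibliography}{99}

\bibitem{BHST14}
P.~Balbiani, A.~Herzig, F.~Schwarzentruber, and N.~Troquard.
\newblock DL-PA and DCL-PC: model checking and satisfiability problem are
indeed in PSPACE.
\newblock arXiv:1411.7825, 2014.

\bibitem{BHT13}
P.~Balbiani, A.~Herzig, and N.~Troquard.
\newblock Dynamic logic of propositional assignments: a well-behaved variant of
PDL.
\newblock In {\em LICS 2013}, pages 143--152, 2013.

\bibitem{BGGW25}
G.~Behnke, M.~Gattinger, A.~Ghosh, and H.~Wang.
\newblock Comparing state-representations for DEL model checking.
\newblock arXiv:2511.22382, 2025.

\bibitem{BHT21}
J.~Boudou, A.~Herzig, and N.~Troquard.
\newblock Resource separation in dynamic logic of propositional assignments.
\newblock arXiv:2104.14884, 2021.

\bibitem{CKS81}
A.~K. Chandra, D.~C. Kozen, and L.~J. Stockmeyer.
\newblock Alternation.
\newblock {\em J. ACM}, 28(1):114--133, 1981.

\bibitem{CS17}
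T.~Charrier and F.~Schwarzentruber.
\newblock A succinct language for dynamic epistemic logic.
\newblock In {\em AAMAS 2017}, pages 123--131, 2017.

\bibitem{LH14}
T.~de~Lima and A.~Herzig.
\newblock Tableaux for dynamic logic of propositional assignments.
\newblock arXiv:1406.2161, 2014.

\bibitem{HLMT11}
A.~Herzig, E.~Lorini, F.~Moisan, and N.~Troquard.
\newblock A dynamic logic of normative systems.
\newblock In {\em IJCAI 2011}, pages 228--233, 2011.

\bibitem{Immerman99}
N.~Immerman.
\newblock {\em Descriptive Complexity}.
\newblock Springer, 1999.

\bibitem{MS72}
A.~R. Meyer and L.~J. Stockmeyer.
\newblock The equivalence problem for regular expressions with squaring
requires exponential space.
\newblock In {\em 13th Annual Symposium on Switching and Automata Theory},
pages 125--129, 1972.

\bibitem{SH21}
A.~Saffidine (joint work with A.~Herzig).
\newblock A computational perspective on fragments of the dynamic logic of
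propositional assignments.
\newblock DIMAP seminar, University of Warwick, June 2021.
\newblock \url{https://warwick.ac.uk/dimap/seminars/210621Saffidine.pdf}.

\bibitem{Savitch70}
W.~J. Savitch.
\newblock Relationships between nondeterministic and deterministic tape
complexities.
\newblock {\em J. Comput. Syst. Sci.}, 4(2):177--192, 1970.

\bibitem{SM73}
L.~J. Stockmeyer and A.~R. Meyer.
\newblock Word problems requiring exponential time.
\newblock In {\em STOC 1973}, pages 1--9, 1973.

\bibitem{HWW10}
W.~van~der Hoek, D.~Walther, and M.~Wooldridge.
\newblock Reasoning about the transfer of control.
\newblock {\em J. Artif. Intell. Res.}, 37:437--477, 2010.

\end{thebibliography}

\end{document}
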